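# The Price of Tying the Factors in Tensor Schatten-p Quasi-Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the Euclidean norms of CP component vectors induces the tensor Schatten-$p$ quasi-norm. For symmetric data it is natural to tie the factors, that is, to use the same vector in every mode of a component. By Banach's theorem, tying costs nothing when $p=1$. We determine what it costs when $0<p<1$. For every such $p$ and every order $d\ge3$, we construct a symmetric tensor that has no optimal tied decomposition, real or complex. We then find the largest factor by which symmetrizing and tying can increase the regularizer. Polarization bounds this factor by $e^{O(d)}$. We prove that it is $\exp(\Theta(d^{1-p}))$ over the reals and $\exp(\Theta(d^{(1-2p)/(1-p)}))$ over the complex numbers. In particular, the complex factor is bounded uniformly in order and dimension exactly when $p\ge1/2$.

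## 1 Introduction

Low-rank tensor completion (LRTC) and tensor robust principal component analysis (TRPCA) are often solved by fitting a regularized CP decomposition. Fan et al. (2023) showed that Euclidean norm regularization (ENR) of the component vectors induces the tensor Schatten-$p$ quasi-norm, the least $\ell_p$ quasi-norm of the weights of a CP decomposition (see also Jiang et al., 2016). They argued for using $p<1$.

Moment tensors, hypergraph adjacency tensors and the coefficient tensors of polynomials are symmetric. For such data one would like to keep one factor matrix instead of $d$. Does this change the induced regularizer, and by how much?

Earlier work concerns the two ends of the scale. For the nuclear norm, Friedland and Lim (2018) deduced from a theorem of Banach (1938) that nothing changes. For the rank, the corresponding assertion is Comon's conjecture (Comon et al., 2008). Counterexamples were developed following Shitov (2018), whose original example contained an error (Draisma, 2024); see Wang and Seigal (2023), Lovitz (2026) and Li (2026). For $0<p<1$, the only general estimate we know of is the exponential one given by the polarization identity.

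This paper makes two contributions.

- We show that the theorem of Friedland and Lim fails for every $p<1$ and every order $d\ge3$, over both fields.
- We determine the logarithm of the worst-case price of tying up to constants depending only on $p$. The price is subexponential in $d$ for each fixed $p$. Over the complex numbers it has a transition at $p=1/2$, above which it tends to one.

All results are theoretical, and the proofs are in the appendices.

## 2 Euclidean Norm Regularization with Tied Factors

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $0<p\le1$. The number of components in a decomposition is finite but otherwise unrestricted.

**Definition 1.** For $\mathcal X\in(\mathbb F^n)^{\otimes d}$, the Schatten-$p$ quasi-norm is given by
$$\|\mathcal X\|_{S_p}^p=\inf\Big\{\sum_i|s_i|^p:\ \mathcal X=\sum_i s_i\,u_i^{(1)}\otimes\cdots\otimes u_i^{(d)},\ u_i^{(j)}\in\mathbb F^n,\ \|u_i^{(j)}\|=1\Big\}.$$

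**Definition 2.** For symmetric $\mathcal X$, the tied Schatten-$p$ quasi-norm is given by
$$\|\mathcal X\|_{T_p}^p=\inf\Big\{\sum_i|s_i|^p:\ \mathcal X=\sum_i s_i\,u_i^{\otimes d},\ u_i\in\mathbb F^n,\ \|u_i\|=1\Big\}.$$

Put $q=pd$. The first quantity is the least value of $\frac1d\sum_{i,j}\|x_i^{(j)}\|^q$ over CP decompositions of $\mathcal X$ (Fan et al., 2023, Theorem 1). The second is the least value of the same penalty over decompositions $\mathcal X=\sum_i\pm x_i^{\otimes d}$. Tying is different from the "symmetric regularizer" of that paper, in which only the exponents agree across modes.

**Definition 3.** Let $\operatorname{Sym}\mathcal X$ be the average of $\mathcal X$ over all permutations of its modes. The price of tying is
$$K^{\mathbb F}_{d,p}=\sup_{n}\ \sup_{0\ne\mathcal X\in(\mathbb F^n)^{\otimes d}}\frac{\|\operatorname{Sym}\mathcal X\|_{T_p}^p}{\|\mathcal X\|_{S_p}^p}.$$

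Thus $K^{\mathbb F}_{d,p}$ is the cost of converting an untied model into a tied model of the same polynomial. By subadditivity, it suffices to take the supremum over rank-one tensors. Banach's theorem says that $K^{\mathbb F}_{d,1}=1$. The polarization identity writes $\operatorname{Sym}(u_1\otimes\cdots\otimes u_d)$ as a signed average of the $2^{d-1}$ tensors $(u_1\pm u_2\pm\cdots\pm u_d)^{\otimes d}/d!$, which gives
$$K^{\mathbb F}_{d,p}\le 2^{(d-1)(1-p)}(d^d/d!)^p.\tag{1}$$

## 3 Exactness of Tying for Symmetric Tensors

A symmetric tensor always satisfies $\|\mathcal X\|_{S_p}\le\|\mathcal X\|_{T_p}$. Equality holds for $p=1$. It also holds for $d=2$, by the spectral theorem and the Takagi factorization. There are no other cases.

**Theorem 1.** *For every $d\ge3$ there is a dimension $n$ with the following property. For every $0<p<1$, some real symmetric $\mathcal X\in(\mathbb R^n)^{\otimes d}$ satisfies*
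$$\|\mathcal X\|_{S_p}<\|\mathcal X\|_{T_p},$$
*even when the left side is computed over $\mathbb R$ and the right side over $\mathbb C$.*

The proof perturbs a tensor with a unique optimal tied decomposition by a symmetric tensor of size $\eta$. Untied components absorb the perturbation exactly. Tied components leave a residual of size $\eta^2$, whose cost $\eta^{2p}$ dominates every smooth second-order effect. The dimension $n$ is very large, and we do not quantify the gap.

**Comparison with previous work.** Our example glues two copies of a configuration along a line and takes one extra power from each copy. For $d=3$, this is the algebraic pattern of the rank counterexample of Lovitz (2026). A rank gap does not by itself give a gap at a prescribed $p$, since extra components with small weights are cheap. Indeed, no rank counterexample has a gap at $p=1$. The new ingredient is a configuration, in every order, whose optimality can be certified for all $p<1$ (Lemmas 1 and 2).

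## 4 The Price of Tying

### 4.1 Sharp bounds

**Theorem 2.** *Let $0<p<1$, and put*
$$\alpha=1-p\quad\text{if }\mathbb F=\mathbb R,\qquad\qquad\alpha=\frac{1-2p}{1-p}\quad\text{if }\mathbb F=\mathbb C.$$
*There are constants $c,C>0$, depending only on $p$, such that for all $d\ge2$,*
$$c\,d^{\alpha}\le\log K^{\mathbb F}_{d,p}\le C\,d^{\alpha}.$$

Table 1: The price of tying for fixed $p$ as $d\to\infty$.

| | $\mathbb F=\mathbb R$ | $\mathbb F=\mathbb C$ |
|---|---|---|
| $p=1$ (Banach) | $1$ | $1$ |
| $1/2<p<1$ | $\exp\Theta(d^{1-p})$ | $1+\Theta(d^{-(2p-1)/(1-p)})$ |
| $p=1/2$ | $\exp\Theta(\sqrt d)$ | $\Theta(1)$ |
| $0<p<1/2$ | $\exp\Theta(d^{1-p})$ | $\exp\Theta(d^{(1-2p)/(1-p)})$ |

In particular, for complex symmetric tensors and $p>1/2$, the ratio $\|\mathcal X\|_{T_p}/\|\mathcal X\|_{S_p}$ tends to one as $d\to\infty$, uniformly in $\mathcal X$ and $n$.

To see where the threshold comes from, let $d$ be even and consider $\prod_{j\le d/2}((1-b)x_0^2-by_j^2)$ with $b=1/d$. This is a product of $d$ unit linear forms. Its expansion begins with a multiple of $x_0^d$, followed by $d/2$ monomials $x_0^{d-2}y_j^2$ with coefficients of order $1/d$. Such a monomial has nuclear norm $1$ over $\mathbb R$, and of order $1/d$ over $\mathbb C$. These corrections therefore cost about $d^{1-p}$ and $d^{1-2p}$, respectively.

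If the ENR exponent $q=pd$ is held fixed instead of $p$, the price is exponential.

**Proposition 1.** *For $0<q<d$ and either field, $\ 2^dd^{-q}/(d+1)\le K^{\mathbb F}_{d,q/d}\le2^{d-1}e^q$.*

**Comparison with previous work.** Theorem 2 replaces the exponent $d$ in (1) by the optimal one. Carando and Rodríguez (2019) proved that a product of $d\ge3$ unit linear forms has nuclear norm one exactly when the forms span a complex line or lie in a real plane. Our estimate (7) gives exponential decay in the total squared distance from these configurations, up to an explicit prefactor.

### 4.2 Consequences for LRTC and TRPCA

Let $\mathcal L\ge0$ be a convex loss that is invariant under permutations of the modes. For symmetric data $\mathcal D$, examples are the LRTC loss $\frac12\|\mathcal P_\Omega(\mathcal D-\mathcal X)\|_F^2$ with a symmetric observation set $\Omega$, and the TRPCA loss $\min_{\mathcal E}\frac12\|\mathcal D-\mathcal X-\mathcal E\|_F^2+\lambda_e\|\mathcal E\|_1$. Let $V(\lambda)$ be the infimum of $\mathcal L+\lambda\|\cdot\|_{S_p}^p$ over all tensors. Let $V_T(\lambda)$ be the infimum of $\mathcal L+\lambda\|\cdot\|_{T_p}^p$ over symmetric tensors.

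**Corollary 1.** *We have $V_T(\lambda/K^{\mathbb F}_{d,p})\le V(\lambda)\le V_T(\lambda)$, and no smaller constant works for all such losses. If $d\ge3$ and $p<1$, there is a fully observed symmetric LRTC instance with $V(\lambda)<V_T(\lambda)$ for all small $\lambda>0$.*

## 5 Conclusion

Tying the CP factors preserves the Schatten-$p$ regularizer only for matrices and for the nuclear norm. For every fixed $p<1$, Theorem 2 gives the order of growth of the logarithm of its price. The lower bounds in that theorem use nonsymmetric tensors. If Definition 3 is restricted to symmetric tensors of order $d\ge3$, the supremum exceeds one and is at most $K^{\mathbb F}_{d,p}$. Whether it is unbounded in $d$ remains open over $\mathbb R$, and over $\mathbb C$ for $p<1/2$.

## A Proof of the theorems

### A.1 Preliminaries

We identify a vector $u$ with the linear form $u\cdot x=\sum u_ix_i$, and a symmetric tensor with its homogeneous polynomial, called a *form*. Thus $u_1\cdots u_d=\operatorname{Sym}(u_1\otimes\cdots\otimes u_d)$. We use the bilinear pairing with $\langle Z,u^d\rangle=Z(u)$. Under it, $\langle Z,d\,u^{d-1}h\rangle=\nabla Z(u)\cdot h$, distinct monomials are orthogonal, and $\langle x^\kappa,x^\kappa\rangle=\kappa!/d!$.

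For a form $f$ of degree $d$ with complex coefficients, let $\omega_p(f)$ be the infimum of $\sum|s_i|^p$ over decompositions $f=\sum s_iu_i^d$ with $s_i\in\mathbb C$ and unit $u_i\in\mathbb F^n$. This extends $\|\cdot\|_{T_p}^p$, because in the real case one can take real parts of the weights. So $K^{\mathbb F}_{d,p}$ is the supremum of $\omega_p(\ell_1\cdots\ell_d)$ over unit vectors $\ell_j\in\mathbb F^n$. We use four facts.

**(P1)** The function $\omega_p$ is subadditive and $p$-homogeneous, and $\|f\|_F^p\le\omega_p(f)$.

**(P2)** If $f$ depends on $m$ orthonormal coordinates and $N=\binom{d+m-1}{d}$, the infimum is attained with at most $2N$ terms in those coordinates. Hence $\omega_p(f)\le2N\omega_1(f)^p$, and $\omega_p$ is continuous.

To prove (P2), first project the $u_i$ onto those coordinates. If the nonzero terms $T_i$ satisfy a real relation $\sum c_iT_i=0$, the cost of $\sum(1+tc_i)T_i$ is concave and nonnegative on the interval where all $1+tc_i\ge0$. It is therefore minimized at a finite endpoint, where a term disappears. Compactness gives attainment. For $p<1$ the concavity is strict, so *every* optimal decomposition has boundedly many nonzero terms.

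**(P3)** For $\ell_j\in\mathbb F^n$, we have $\omega_1(\ell_1\cdots\ell_d)\le\prod\|\ell_j\|$ (Friedland and Lim, 2018, Section 5).

Let $u\in\mathbb F^n$ and $v\in\mathbb C^n$ be unit vectors. Split $v$ into real and imaginary parts, and apply (P3) and then (P2) with $m\le3$. This gives
$$\omega_p(u^{s-l}v^l)\le2(d+1)^22^{l/2}\qquad(0\le l\le s\le d).\tag{2}$$

**(P4)** Suppose a matrix of forms $(Z_{ST})$ has rank at most one and norm at most $\nu$ at every unit vector of $\mathbb F^n$. Then $\omega_p(f)\ge\nu^{-p}\|(\langle Z_{ST},f\rangle)\|_{S_p}^p$. This follows from the subadditivity of the sum of the $p$-th powers of the singular values (McCarthy, 1967).

### A.2 Proof of Theorem 1

Here $\omega_p$ is taken over $\mathbb C$. Write $\Phi(x)=\sum x_i^d$ and $c(x)=\sum\|x_i\|^{pd}$ for a list of vectors $x$. Call a list of real unit vectors $a_0,\dots,a_r$ *admissible* if it has the following two properties.

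- **(A1)** If $\sum a_i^{d-1}h_i=0$, then all $h_i=0$. Equivalently, the gradients of a form of degree $d$ at the $a_i$ can be prescribed arbitrarily.
- **(A2)** Each $a_i$ has a *peak form*. This is a form $Z_i$ of degree $d$ with $Z_i(a_i)=1$, with $|Z_i(v)|<1$ for every complex unit vector $v\notin\mathbb Ca_i$, and with $\nabla Z_i(a_j)=0$ for $j<i$.

The next two lemmas are proved in Appendix B.

**Lemma 1.** *Let $0<p<1$. An admissible list has positive multiples $x_i$ of the $a_i$ such that $\sum x_i^d$ is the unique optimal decomposition of $\Phi(x)$.*

**Lemma 2.** *For every $d\ge3$ there are an admissible list $a_0=e,a_1,\dots,a_r$ and a real unit vector $u$ such that:*

*(a) $u^{\otimes(d-1)}=\sum c_ia_i^{\otimes(d-1)}$ with real $c_i$ and $c_0\ne0$;*

*(b) $(a_i\cdot e)(a_i\cdot u)=0$ for all $i\ge0$;*

*(c) for each $i\ge1$, some form $Q_i$ of degree $d-1$ has $Q_i(a_j)=\delta_{ij}$ and $\nabla Q_i(e)=0$.*

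Uniqueness implies the following stability property.

**(S)** If $\sum x_i^d$ is the unique optimal decomposition of $\Phi(x)$ and $f\to\Phi(x)$, then every optimal decomposition of $f$ has the form $\Phi(x+h)+Y$. Here $h\to0$, and $Y$ is the sum of the remaining terms, whose cost is $\omega_p(Y)\to0$.

Indeed, by (P2), every subsequential limit of optimal decompositions is optimal.

*Gluing.* Write the space of Lemma 2 as $\mathbb Re\oplus U$, where $U=e^\perp$ contains $u$. In the orthogonal sum $\mathbb Re\oplus U\oplus U'$, take a second copy $e,a_1',\dots,a_r',u'$ of the configuration, lying in $\mathbb Re\oplus U'$. We claim that $e,a_1,\dots,a_r,a_1',\dots,a_r'$ is admissible.

Let $\mathsf P$ be the orthogonal projection onto $\mathbb Re\oplus U$. It sends every $a_j'$ into $\mathbb Re$. For $i\ge1$, the form $Z_i\circ\mathsf P$ therefore has zero gradient at every $a_j'$, and it still peaks only at $a_i$. The same holds with the copies exchanged, which gives (A2).

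For (A1), consider a relation with coefficient vectors $h_a$, and let $i\ge1$. Pairing it with $(w\cdot z)Q_i(\mathsf Pz)$, where $w\in U'$, gives $w\cdot h_{a_i}=0$. Next choose $Z$ on the first copy with an arbitrary gradient at $a_i$ and zero gradient at the other $a_j$. Pairing with $Z\circ\mathsf P$ gives $\mathsf Ph_{a_i}=0$. So $h_{a_i}=0$, likewise $h_{a_i'}=0$, and finally $h_e=0$.

*The example.* Apply Lemma 1 to the glued list to obtain $x$. By (a),
$$F:=u^{\otimes d}+u'^{\otimes d}=\sum_ix_i^{\otimes(d-1)}\otimes g_i.$$
Here $g_0$ is a nonzero multiple of $u+u'$. Every other $g_i$ is a multiple of $u$ or of $u'$, according to the copy containing $x_i$. For $\eta>0$, the tensor
$$\mathcal X_\eta=\Phi(x)+\eta F=\sum_ix_i^{\otimes(d-1)}\otimes(x_i+\eta g_i)$$
is real and symmetric. Comparing first derivatives in $\eta$ gives
$$\|\mathcal X_\eta\|_{S_p}^p\le\sum_i\|x_i\|^{p(d-1)}\|x_i+\eta g_i\|^p=c(x+\eta g/d)+O(\eta^2).\tag{3}$$

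Suppose that $\omega_p(\mathcal X_\eta)\le\|\mathcal X_\eta\|_{S_p}^p$ along a sequence $\eta\to0$. Write $\mathcal X_\eta=\Phi(x+h)+Y$ as in (S). The derivative $\Phi'(x)$ is injective by (A1), and it maps $g/d$ to $F$. Hence $\|h\|=O(\eta+\|Y\|_F)$, and then
$$\|h-\eta g/d\|=O(\eta^2+\|Y\|_F).$$
The function $c$ is Lipschitz near $x$, so (3) gives $\|Y\|_F^p\le\omega_p(Y)=O(\eta^2+\|Y\|_F)$. As $p<1$, it follows that $\|Y\|_F=O(\eta^{2/p})=o(\eta^2)$.

Let $G(z)=(e\cdot z)^{d-2}(u\cdot z)(u'\cdot z)$. This form vanishes on the space of each copy, and by (b) its gradient vanishes at every $x_i$. Therefore
$$0=\langle G,\mathcal X_\eta\rangle=\sum_iG(x_i+\eta g_i/d)+o(\eta^2)=G(x_0+\eta g_0/d)+o(\eta^2).$$
But $G(x_0+\eta g_0/d)$ is a nonzero constant times $\eta^2$. This contradiction shows that $\mathcal X_\eta$ satisfies the theorem for all small $\eta$. ∎

### A.3 Proof of Theorem 2: upper bound

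Constants $C$ depend only on $p$ and may change from line to line. By (1), we may assume that $d$ is large. Put $m_0=2$ if $\mathbb F=\mathbb R$ and $m_0=1$ if $\mathbb F=\mathbb C$, and define
$$\mathbb D_m=\{z\in\mathbb C^m:\ |u\cdot z|\le1\text{ for all unit }u\in\mathbb F^m\}.$$
We need two lemmas, proved in Appendix B.

**Lemma 3.** *Let $m\ge m_0$, $m'\ge0$, $s\le d$ and $\rho=32^{1/p}$. There are finitely many points $\xi_\nu\in\mathbb D_m\times\{t\in\mathbb C^{m'}:\|t\|\le\rho\}$ and forms $\phi_\nu$ of degree $s$ in $m+m'$ variables such that every such form $F$ equals $\sum_\nu F(\xi_\nu)\phi_\nu$, and $\sum_\nu\omega_p(\phi_\nu)\le d^{Cm}e^{Cm'}$.*

**Lemma 4.** *Let $P(y)$ be a scalar times a product of $k\le d$ complex linear forms in some of the coordinates. Let $u\in\mathbb F^n$ be a unit vector supported on the other coordinates, and let $\gamma$ be a standard complex Gaussian vector. Then*
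$$\omega_p(u^{d-k}P)\le A\,\mathbb E|P(\theta\gamma)|^p.$$
*Over $\mathbb C$ one can take $A=1$ and $\theta^2=C/d$. Over $\mathbb R$ one can take $A=2(d+1)^2\exp(d^{1-p})$ and $\theta^2=C/d^{1-p}$.*

*Step 1: principal components.* Let $f=\ell_1\cdots\ell_d$ with unit $\ell_j\in\mathbb F^n$, where we may assume $n\ge2$. Choose orthonormal coordinates over $\mathbb F$ in which
$$\sum_j|\ell_j(x)|^2=\sum_i\lambda_i|x_i|^2\quad(x\in\mathbb C^n),\qquad\lambda_1\ge\lambda_2\ge\cdots,\qquad\sum_i\lambda_i=d.\tag{4}$$
Put $\sigma=\sum_{i>m_0}\lambda_i$. Let $\Lambda$ be a large constant, to be fixed in Step 3, and split the coordinates as $x=(z,t,y)$:

- $z$ consists of the first $m_0$ coordinates and all those with $\lambda_i>\Lambda\log d$;
- $t$ consists of the remaining coordinates with $\lambda_i>\Lambda$;
- $y$ consists of the rest.

The first two groups have sizes $m\le m_0+\sigma/(\Lambda\log d)$ and $m'\le\sigma/\Lambda$.

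Fix $\xi=(z,t)$ in the domain of Lemma 3. Write $\ell_j(\xi,y)=a_j+b_j(y)$ and $a_j=a_j'+a_j''$, where $a_j'=\ell_j(z,0,0)$. Then $|a_j'|\le1$. Put
$$\delta_j=1-|a_j|^2,\qquad\Delta=\sum_j(1-|a_j'|^2),\qquad R=\sum_j|a_j''|^2.$$
A point of $\mathbb D_m$ satisfies $|z_i|\le1$ and $\|z\|^2\le m_0$. Thus (4) and its polarization give
$$\Delta\ge\sigma,\qquad R\le\rho^2\Lambda\log d,\qquad\sum_j\delta_j=\Delta-R,\qquad\sum_j\bar a_jb_j=0.$$

*Step 2: a centered expansion.* Let $J=\{j:|a_j|^2\ge1/2\}$, $w=\sum_{j\in J}b_j/a_j$ and $E(v)=(1+v)e^{-v}$. Then
$$f(\xi,y)=e^{w(y)}\prod_{j\in J}a_jE\big(b_j(y)/a_j\big)\prod_{j\notin J}\big(a_j+b_j(y)\big).$$
Multiply out these power series without collecting terms. Each term $P$ is a scalar times a product of linear forms. Put $\Sigma=\sum_P|P(\theta\gamma)|^p$ and $H(\xi)=\mathbb E\,\Sigma$. For each $k\le d$, apply Lemma 3 to the part of $f$ of degree $k$ in $y$, and then apply Lemma 4. This gives
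$$\omega_p(f)\le(d+1)A\,d^{Cm}e^{Cm'}\sup_\xi H(\xi)\le A\,d^Ce^{C\sigma/\Lambda}\sup_\xi H(\xi).\tag{5}$$

For an entire function $g=\sum g_kv^k$, write $g^\#(\tau)=\sum|g_k|^p\tau^{kp}$. Suppose that $g=1+O(v^h)$ at zero and $\log|g(v)|\le C(1+|v|^{h'})$. Cauchy's estimates on the circle of radius $2\max(1,\tau)$ then give $\log g^\#(\tau)\le C(\tau^{hp}+\tau^{h'})$. We use $h=h'=1$ for $\exp$ and $h=h'=2$ for $E$. With $\tau_j=\theta|b_j(\gamma)|$ and $W=\theta|w(\gamma)|$, we have
$$\Sigma=\exp^\#(W)\prod_{j\in J}|a_j|^pE^\#(\tau_j/|a_j|)\prod_{j\notin J}(|a_j|^p+\tau_j^p).$$

For $j\in J$, we use $|a_j|^p\le e^{-p\delta_j/2}$. For $j\notin J$, we use
$$|a_j|^p+\tau_j^p\le2^{-p/4}e^{C\tau_j^2}\le e^{-p\delta_j/6+C\tau_j^2}.$$
For such $j$ we also have $\delta_j>1/2$, so
$$\delta_j\le1-|a_j'|^2+2|a_j''|\le1-|a_j'|^2+\delta_j/6+12|a_j''|^2.$$
Hence $\sum_{j\notin J}\delta_j\le\frac65(\Delta+12R)$, and
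$$-\frac p2\sum_{j\in J}\delta_j-\frac p6\sum_{j\notin J}\delta_j=-\frac p2(\Delta-R)+\frac p3\sum_{j\notin J}\delta_j\le-\frac p{10}\Delta+6R.$$

Let $Q=\sum_j|b_j(\gamma)|^2=\sum_i\lambda_i|\gamma_i|^2$, where $i$ runs over the $y$ coordinates. Hölder's inequality gives $\sum\tau_j^{2p}\le d^{1-p}(\theta^2Q)^p$. Therefore
$$\log\Sigma\le-\tfrac p{10}\Delta+6R+C\big(W^p+W+d^{1-p}(\theta^2Q)^p+\theta^2Q\big).\tag{6}$$

To bound $W$, subtract $\sum\bar a_jb_j=0$ from $w$. The coefficient of $b_j$ becomes $1/a_j-\bar a_j$ for $j\in J$, and $-\bar a_j$ otherwise. In both cases its modulus is at most $3\big|1-|a_j|\big|\le3(1-|a_j'|+|a_j''|)$. By Cauchy–Schwarz,
$$W^2\le18\big(\min(\Delta,\Delta^2)+R\big)\,\theta^2Q.$$

*Step 3: integration.* Using $W^p\le1+W$ and Young's inequality in (6), we get for large $d$
$$\log\Sigma\le-\tfrac p{20}\sigma+C(1+R)+\frac Q{2\Lambda}+C_\Lambda\,d\,\theta^{2p/(1-p)}.$$
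For both fields, $d\,\theta^{2p/(1-p)}=Cd^\alpha$. Moreover,
$$\mathbb Ee^{Q/(2\Lambda)}=\prod_i\Big(1-\frac{\lambda_i}{2\Lambda}\Big)^{-1}\le e^{\sigma/\Lambda}.$$
Now fix $\Lambda$ large enough. Then (5) becomes
$$\omega_p(f)\le d^C\exp\big(Cd^\alpha-p\sigma/40\big).\tag{7}$$
This proves the upper bound whenever $\alpha>0$.

*Step 4: $\mathbb F=\mathbb C$ and $p>1/2$.* If $p\ge1/2$, then (7) gives $\omega_p(f)\le1$ unless $\sigma\le C\log d$, which we now assume. Split the coordinates anew, with $z=x_1$, no $t$, and all other coordinates in $y$. No interpolation is needed, so Lemma 4 gives $\omega_p(f)\le H(1)$. Inequality (6) holds with $\Delta=\sigma$ and $R=0$.

Since $\min(\sigma,\sigma^2)^p\le\sigma$, we have
$$C(W^p+W)\le\tfrac p{20}\sigma+C'\big((\theta^2Q)^p+\theta^2Q\big).$$
Consequently
$$H(1)\le e^{-p\sigma/20}\,\mathbb E\exp\big(Cd^{1-2p}Q^p+CQ/d\big).$$
Write $Q=\sigma G$, where $G$ is a convex combination of exponential variables of mean one. Then $G^p\le1+G$, and Jensen's inequality gives $\mathbb Ee^{sG}\le e^{2s}$ for $0\le s\le1/2$. If $p>1/2$, then $d^{1-2p}\sigma^p\to0$. For large $d$ we conclude that
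$$\log H(1)\le Cd^{1-2p}\sigma^p-p\sigma/40\le C'd^{\alpha}.$$

*Step 5: $\mathbb F=\mathbb C$ and $p=1/2$.* Keep the splitting of Step 4, and write $E(v)=e^{-v^2/2}E_3(v)$. Then $E_3=1+O(v^3)$, so $\log E_3^\#(\tau)\le C(\tau^{3/2}+\tau^2)$. By the Takagi factorization,
$$-\tfrac12\sum_{j\in J}(b_j/a_j)^2=\sum_i\mu_i\tilde y_i^2$$
for at most $d$ orthonormal linear forms $\tilde y_i$, with $\mu_i\ge0$ and $\sum\mu_i\le\sum\|b_j\|^2=\sigma$.

In the expansion of Step 2, replace each $E$ by $E_3$ and add the factors $e^{\mu_i\tilde y_i^2}$. Lemma 4 still gives $\omega_p(f)\le\mathbb E\,\Sigma$. Since $\sum\tau_j^{3/2}\le Cd^{-1/2}Q^{3/4}$, the same estimates yield
$$\Sigma\le e^{-p\sigma/20}\cdot\exp\big(Cd^{-1/2}(1+Q)\big)\cdot\exp\Big(C\sum_i\sqrt{\mu_i/d}\,\big(1+|\tilde y_i(\gamma)|^2\big)\Big).$$
The middle factor has bounded second moment. The variables $\tilde y_i(\gamma)$ are independent, $\max_i\mu_i/d\to0$, and $\sum\sqrt{\mu_i/d}\le\sqrt\sigma$. So the last factor has second moment at most $e^{C\sqrt\sigma}$. Cauchy–Schwarz gives $\omega_p(f)\le Ce^{C\sqrt\sigma-p\sigma/20}\le C'$. ∎

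### A.4 Proof of Theorem 2: lower bound

Let $h=\lfloor d/2\rfloor$ and $0<b\le1/2$. The form
$$f=x_0^{d-2h}\prod_{j=1}^h\big((1-b)x_0^2-by_j^2\big)$$
is a product of $d$ real unit linear forms, and $(1-b)^h\ge e^{-bd}$.

First apply (P4) to the outer product of the vectors
$$\big(x_0^h,\ \sqrt h\,x_0^{h-1}y\big)\qquad\text{and}\qquad\big(x_0^{d-h},\ \sqrt{d-h}\,x_0^{d-h-1}y\big).$$
Both have norm at most one on the unit sphere. Pairing with $f$ gives a diagonal matrix, with one entry $(1-b)^h$ and $h$ entries of modulus at least $(1-b)^hb/d$. Thus
$$\log\omega_p(f)\ge-bd+\log\big(1+h(b/d)^p\big).$$
Taking $b$ small shows that $K^{\mathbb F}_{d,p}>1$ for each $d\ge2$, so we may assume that $d$ is large. If $\alpha\le0$, take $b=\epsilon d^{\alpha-1}$. The bound is then at least $(\epsilon^p/6-\epsilon)d^\alpha$, which suffices for a small fixed $\epsilon$.

Now let $\alpha>0$. Take an integer $1\le k\le d/8$ and put $b=k/d$. Apply (P4) to $Z_{ST}=G\,y_Sy_T$, where $S,T$ are $k$-subsets of $[h]$ and $y_S=\prod_{j\in S}y_j$. The form $G$ is chosen as follows.

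- Over $\mathbb C$, take $G=x_0^{d-2k}$. Then $|G|\,\|y\|^{2k}\le(2k/d)^k$ on the unit sphere.
- Over $\mathbb R$, put $r^2=\sum y_j^2$ and $N=\lfloor d/(2k)\rfloor$, and take $G=x_0^{d-2kN}\big(\operatorname{Im}[(x_0+ir)^N]/r\big)^{2k}$. This is a form of degree $d-2k$. It satisfies $|G|\,\|y\|^{2k}\le1$ on the real unit sphere, and $G(1,0)\ge(d/(4k))^{2k}$.

Since $\sum_S|y_S|^2\le\|y\|^{2k}/k!$, we may use $\nu=(2e/d)^k$ and $\nu=(e/k)^k$, respectively.

By parity, the matrix $(\langle Z_{ST},f\rangle)$ is diagonal. In both $G$ and $f$, a monomial of degree $2i$ in $y$ has sign $(-1)^i$. All contributions to a diagonal entry therefore have the same sign. Keeping only that of $x_0^{d-2k}y_S^2$ gives
$$|\langle Z_{SS},f\rangle|\ge G(1,0)\,e^{-k}(2k/d^3)^k.$$
There are $\binom hk\ge(d/(3k))^k$ diagonal entries. Hence
$$\omega_p(f)\ge\Big[\frac d{3k}\Big(\frac k{e^2d^2}\Big)^p\Big]^k\ \text{ over }\mathbb C,\qquad\omega_p(f)\ge\Big[\frac d{3k}\Big(\frac1{8e^2d}\Big)^p\Big]^k\ \text{ over }\mathbb R.$$
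For $k=\lfloor cd^\alpha\rfloor$ with $c$ small, the relevant bracket is at least $2$. ∎

### A.5 Proof of Proposition 1

The upper bound follows from (1). For the lower bound, apply (P4) with $\nu=1$ to $f=x_1\cdots x_d$ and $Z_{ST}=x_Sx_T$, where $|S|=\lfloor d/2\rfloor$ and $|T|=\lceil d/2\rceil$. The resulting matrix is $1/d!$ times a permutation matrix of size at least $2^d/(d+1)$. Finally, $(d!)^{-q/d}\ge d^{-q}$. ∎

### A.6 Proof of Corollary 1

Convexity gives $\mathcal L(\operatorname{Sym}\mathcal X)\le\mathcal L(\mathcal X)$, and the two inequalities follow from the definitions. Suppose $\mathcal D$ is symmetric and $\mathcal L=\frac12\|\mathcal D-\mathcal X\|_F^2$ on symmetric tensors. Continuity of $\omega_p$ then gives $V_T(\lambda)/\lambda\to\|\mathcal D\|_{T_p}^p$ as $\lambda\to0$.

For the optimality of the constant, take $\mathcal L=\frac12\|\operatorname{Sym}(\mathcal X_0-\mathcal X)\|_F^2$ with $\mathcal X_0$ arbitrary, and use $V(\lambda)\le\lambda\|\mathcal X_0\|_{S_p}^p$. For the last assertion, take $\mathcal D$ from Theorem 1 and use $V(\lambda)\le\lambda\|\mathcal D\|_{S_p}^p$. ∎

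## B Proof of the lemmas

### B.1 Proof of Lemma 1

We add the vectors one at a time, starting from the empty list. Suppose $\Phi(x)$ has a unique optimal decomposition. Let $a$ be the next vector and $Z$ its peak form. Consider any optimal decompositions of $\Phi(x)+\epsilon a^d$ as $\epsilon\downarrow0$, and write them as $\Phi(x+h)+Y$ using (S).

By (A1), $\|h\|=O(\epsilon+\|Y\|_F)$. Optimality gives $\omega_p(Y)\le\epsilon^p+O(\|h\|)$. Since $\|Y\|_F\le\omega_p(Y)^{1/p}$ and $\omega_p(Y)\to0$, we obtain $\omega_p(Y)\le(1+o(1))\epsilon^p$ and $h=O(\epsilon)$. Pairing with $Z$ now gives $\langle Z,Y\rangle=\epsilon+O(\epsilon^2)$.

Any subsequential limit $(v_i^d)$ of the terms of $Y/\epsilon$ therefore satisfies
$$1=\sum Z(v_i)\le\sum\|v_i\|^d\le\Big(\sum\|v_i\|^{pd}\Big)^{1/p}\le1.$$
As $p<1$, exactly one term is nonzero, and by (A2) it equals $a^d$. So $Y=\epsilon\big((a+k)^d+Y'\big)$, where $k\to0$ and the sum $Y'$ of the other terms tends to zero.

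Apply (A1) for the enlarged list to the identity
$$\Phi(x+h)-\Phi(x)+\epsilon\big((a+k)^d-a^d\big)=-\epsilon Y'.$$
This gives $\|h\|+\epsilon\|k\|=O(\epsilon\|Y'\|_F)$. The cost of the decomposition is thus at least
$$c(x)+\epsilon^p+\epsilon^p\big(\|Y'\|_F^p-O(\|Y'\|_F)\big).$$
For small $\epsilon$, optimality forces $Y'=0$. Then $h=0$ and $k=0$, and there are no further terms. ∎

### B.2 Proof of Lemma 2

*The configuration.* Let $m$ be large in terms of $d$. Let $\mathcal B$ be the family of $(d-1)$-subsets of $[m]$, and put $M=|\mathcal B|$. We regard the subfamilies $x\subseteq\mathcal B$ as the vertices of a cube, and write $+$ for symmetric difference. *Flipping* $B$ takes $x$ to $x+\{B\}$.

Attach $m$ variables $z_1(x),\dots,z_m(x)$ to each vertex. Variables with different subscripts are distinct, and
$$z_j(x)=z_j(y)\iff\text{every member of }x+y\text{ contains }j.$$
Let $g_x$ be the indicator vector of the variables of $x$. Distinct vertices share at most $d-1$ variables, with equality exactly when they are adjacent.

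Any $d-1$ variables have their subscripts in some $B$, and flipping $B$ does not change whether a vertex has those variables. Hence
$$\sum_x(-1)^{|x|}g_x^{\otimes(d-1)}=0.\tag{8}$$

Let $\mathsf S$ be the diagonal map that multiplies the coordinates belonging to the vertex $\emptyset$ by a large constant $L$. Put $a_x=\mathsf Sg_x/\|\mathsf Sg_x\|$, $u=a_\emptyset$ and $e=a_{\mathcal B}$. Our list consists of the $a_x$ with $x\ne\emptyset$.

Property (a) follows from (8). If a vertex had both $z_j(\emptyset)$ and $z_l(\mathcal B)$, every member of $\mathcal B$ would contain $j$ or $l$. This is false, which proves (b). Properties (A1) and (c) are unaffected by $\mathsf S$ and by rescaling, so we check them for the $g_x$.

*Clean walks.* The edge from $y$ to $y+\{B\}$ has the monomial $\mu=\prod_{l\in B}z_l(y)$. It equals one at the two endpoints and zero at all other vertices.

Fix $x$ and $v=z_j(x)$. Call this edge *clean* if, for each $l\in B$, some member of $x+y$ avoids both $j$ and $l$. Either of the following conditions suffices:

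1. Some member of $x+y$ is disjoint from $B\cup\{j\}$.
2. Two disjoint members of $x+y$ avoid $j$.

A vertex that has the variable $v$ has no variable of a clean $\mu$. Since $\deg\mu\ge2$, the vector $v\nabla\mu$ then vanishes at every vertex. For a clean walk $y_0,\dots,y_T$ with edge monomials $\mu_t$, put $Q=\sum_t(-1)^{t-1}\mu_t$. At every vertex $w$,
$$Q(g_w)=1_{w=y_0}-(-1)^T1_{w=y_T},\qquad\nabla(vQ)(g_w)=Q(g_w)\,\mathbf e_v,\tag{9}$$
where $\mathbf e_v$ is the coordinate vector of $v$.

Every vertex $y$ lacking $v$ has a clean walk to $x+\mathcal B$. Indeed, $x+y$ has a member $A$ avoiding $j$. Choose $A'$ disjoint from $A\cup\{j\}$ and insert it into $x+y$ if it is absent. Then insert all other missing members one at a time.

Take $x=\mathcal B$. For any vertex $y\notin\{\mathcal B,\emptyset\}$, choose a variable of $\mathcal B$ that $y$ lacks. The resulting $Q$ belongs to a walk ending at $\emptyset$ and involves no variable of $\mathcal B$. This proves (c).

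*Property (A1).* Suppose $\sum_yg_y^{d-1}h_y=0$ with $h_\emptyset=0$. Pairing with the forms $vQ$ gives a vector $\beta$ such that $h_y(v)=(-1)^{|y|}\beta(v)$ whenever $y$ lacks $v$. By (8), the vectors $h_y'=h_y-(-1)^{|y|}\beta$ satisfy the same relation, and $h_y'$ is supported on the variables of $y$.

Pairing with $\prod_{l\in J}z_l(y)$ now gives $\sum_{l\in J}h_y'(z_l(y))=0$ for every $d$-subset $J\subset[m]$. Since $m>d$, we get $h'=0$. Finally, $h_\emptyset=0$ gives $\beta=0$.

*Construction of the peak forms.* Call a vertex *far* if it has four pairwise disjoint members, and *near* otherwise. List $\mathcal B$ first, then the nonempty near vertices, and then the other far vertices. The first peak form is $e^d$.

For any other listed vertex $x$, put $I=\bigcap_{B\in x}B$. This set indexes the variables that $x$ shares with $\emptyset$. It has size $i\le d-1$, and it is empty if $x$ is far. Define
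$$Z^0=\sum_{|J|=d}\pi_J\prod_{l\in J}z_l(x),\qquad\pi_J=1+\tau|J\cap I|.$$
Put $\kappa=(d-1)/(m-1)$. The derivative of $Z^0$ in $z_j(x)$ at $g_x$ is proportional to $1+\tau(1+(i-1)\kappa)$ for $j\in I$, and to $1+\tau i\kappa$ otherwise. If $m$ is large in terms of $L$, we can therefore choose $\tau\in[0,2L^2]$ so that $\nabla Z^0(g_x)$ is a positive multiple of $\mathsf S^2g_x$.

The only other vertices where the gradient can be nonzero are the neighbors $x+\{B\}$, where it equals $\sum_{j\notin B}\pi_{B\cup\{j\}}\mathbf e_{z_j(x)}$. We remove these gradients by the method of random paths (see Lyons and Peres, 2016).

Fix pairwise disjoint members $A_1,A_2,\dots$ of $x$. Take four if $x$ is far, and a maximal family if $x$ is near. Given $j\notin B$, choose $B_1,\dots,B_4\in\mathcal B$ successively and uniformly at random, disjoint from each other and from $B$, $\{j\}$ and all the $A_s$. Start at $x+\{B\}$ and flip $B_1,\dots,B_4$. These edges are clean for $z_j(x)$ by condition 1. Then proceed as follows.

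- If $x$ is near, stop. By maximality, no $B_s$ belongs to $x$, so the endpoint is far. It has at most eight pairwise disjoint members, so it is not $\mathcal B$. It therefore comes after $x$ in the list.
- If $x$ is far, flip the members of $x$ in a fixed order beginning with $A_1,\dots,A_4$. Then flip $B_4,\dots,B_1,B$, arriving at $\emptyset$. These edges are clean by condition 2. While the $A_s$ are being flipped, use $B_1$ and $B_2$. Afterwards, use two of the $A_s$ that differ from $B$ and avoid $j$.

Let $Q_{j,B}$ be the form of this walk, and put
$$Z=Z^0-\sum_j\sum_{B\not\ni j}\pi_{B\cup\{j\}}\,z_j(x)\,\mathbb EQ_{j,B},\qquad\tilde Z=d!\,m^{-d/2}\,Z\circ\mathsf S^{-1}.$$
By (9), the gradient of $\tilde Z$ vanishes at every earlier $a_y$, and at $a_x$ it is a positive multiple of $a_x$.

*Size of the correction.* On the complex unit sphere, a form is bounded by the $\ell_2$ norm of its coefficients. Implicit constants below may depend on $d$.

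Fix $j$, choose $B\not\ni j$ uniformly as well, and let $P_t$ be the distribution of the $t$-th edge. Each random set has at least $M/2$ possible values given the earlier ones. Set aside the last edge of a far walk. Every other edge has an endpoint equal to a deterministic vertex plus $\{B,B_1,\dots,B_s\}$ with $s\ge1$. Hence
$$\|P_t\|_2\le\|P_t\|_\infty^{1/2}=O(M^{-(s+1)/2}).$$
The steps that flip members of $x$ have $s=4$, and there are at most $M$ of them. There are at most eight other steps. So $\sum_t\|P_t\|_2=O(1/M)$. After summing over $B$ and $j$, these steps contribute a form of coefficient norm $O_L(m)$ to $Z$.

The last edges of far walks contribute at most $m^d$ distinct monomials $\pm z_j(x)\prod_{l\in B}z_l(\emptyset)$. The substitution $\mathsf S^{-1}$ multiplies each by $L^{1-d}$, and it enlarges no coefficient of any form.

Finally, $d!\,Z^0\circ\mathsf S^{-1}$ and $g_x^d$ differ in $O(m^{d-1})$ coefficients, each by $O_L(1)$. Also $\|a_x-g_x/\sqrt m\|=O_L(m^{-1/2})$. Since $d\ge3$, these estimates give
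$$\sup_{\|z\|=1}|\tilde Z(z)-(a_x\cdot z)^d|\le d!\,L^{1-d}+O_L(m^{-1/2}).$$

Choose $L$ and then $m$ so large that $R=\tilde Z/\tilde Z(a_x)-a_x^d$ is bounded by $2^{-d}$ on the unit sphere. Both $R$ and, by Euler's identity, $\nabla R$ vanish at $a_x$. Let $z=\zeta a_x+w$ be a unit vector with $0\ne w\perp a_x$. The Schwarz lemma, applied to $t\mapsto R(\zeta a_x+tw/\|w\|)$, gives $|R(z)|\le2^{-d/2}\|w\|^2$. Since $|\zeta|^d\le1-\|w\|^2$, the form $\tilde Z/\tilde Z(a_x)$ is a peak form. ∎

### B.3 Proof of Lemma 3

Write $\|\phi\|_{\mathbb D}=\sup_{\mathbb D_m}|\phi|$. For a form $\phi$ of degree $s\ge1$ in $m$ variables, put $N=\binom{s+m-1}s$. We first show that
$$\omega_1(\phi)\le N\|\phi\|_{\mathbb D}\ \text{ over }\mathbb C,\qquad\omega_1(\phi)\le(s+1)N^4\|\phi\|_{\mathbb D}\ \text{ over }\mathbb R.\tag{10}$$
Both bounds are trivial in degree zero. Over $\mathbb C$, the set $\mathbb D_m$ is the unit ball, and (10) follows from the reproducing formula $\phi=N\int\phi(\bar v)v^s\,dv$ on the unit sphere.

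Over $\mathbb R$, both norms in (10) are $O(m)$-invariant. The space of forms is the direct sum of the inequivalent irreducible spaces $\mathcal H_j$, consisting of $(x\cdot x)^j$ times the harmonic forms of degree $s-2j$. Let $N_j=\dim\mathcal H_j$. By the character formula, the projection $\Pi_j$ onto $\mathcal H_j$ has norm at most $N_j$ in any invariant norm.

Let $(\cdot,\cdot)$ be the Hermitian $L^2$ product on the real sphere. For $L^2$-unit $v,w\in\mathcal H_j$, Schur orthogonality gives
$$v=N_j\int(v,gw)\,gw\,dg,\qquad\int|(v,gw)|^2\,dg=1/N_j.$$
Thus $\|v\|\le\sqrt{N_j}\|w\|$ in every invariant norm. It follows that the ratio $\omega_1/\|\cdot\|_{\mathbb D}$ varies by a factor of at most $N$ on $\mathcal H_j\setminus\{0\}$.

We bound this ratio at $w=(x\cdot x)^j\zeta_+^{s-2j}$, where $\zeta_\pm=x_1\pm ix_2$. Put $\psi=\zeta_+^{s-j}\zeta_-^j$ and $\beta=2^s/\binom sj$. Taking a Fourier coefficient of $(x_1\cos\vartheta+x_2\sin\vartheta)^s$ shows that $\omega_1(\psi)\le\beta$.

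A form of degree $s-2j$ that transforms like $\psi$ under rotations of the $(x_1,x_2)$-plane is a multiple of $\zeta_+^{s-2j}$. Hence $\Pi_j\psi=cw$. With $r^2=x_1^2+x_2^2$ and the uniform probability measure on the sphere,
$$c=\frac{\int r^{2s-2j}}{\int r^{2s-4j}}\ge\int r^{2s}=\prod_{i=0}^{s-1}\frac{1+i}{m/2+i}\ge\frac1N.$$
Thus $\omega_1(w)\le N^2\beta$.

The point with $\zeta_+=2(s-j)/s$, $\zeta_-=2j/s$ and all other coordinates zero lies in $\mathbb D_m$. Therefore
$$\|w\|_{\mathbb D}\ge2^s(1-j/s)^{s-j}(j/s)^j\ge\beta/(s+1).$$
The ratio is thus at most $(s+1)N^3$ on all of $\mathcal H_j$. Applying this to each $\Pi_j\phi$ and summing proves (10).

We now interpolate in each bidegree $(s-l,l)$ of $(z,t)$. Choose Fekete nodes $z_\nu\in\mathbb D_m$, that is, nodes maximizing the modulus of the interpolation determinant. The corresponding Lagrange forms $\varphi_\nu$ satisfy $\|\varphi_\nu\|_{\mathbb D}\le1$. There are at most $(d+1)^m$ of them, so (10) and (P2) give $\sum\omega_p(\varphi_\nu)\le d^{Cm}$.

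Likewise choose Fekete nodes $t_\mu$ in the complex unit ball, with Lagrange forms $\psi_\mu$. There are $N'\le2^{l+m'}$ of them. By the complex case of (10) and (P2), each $\psi_\mu$ is a combination of at most $2N'$ powers of complex unit vectors, with weights at most $N'$. With $\varpi$ running over the $(s+1)$-th roots of unity,
$$F=\sum_{l=0}^s\sum_{\nu,\mu,\varpi}F(z_\nu,\rho\varpi t_\mu)\,\frac{(\rho\varpi)^{-l}}{s+1}\,\varphi_\nu\psi_\mu .$$
Here the nodes and Lagrange forms depend on $l$, and only $l=0$ occurs if $m'=0$. By (2), the forms multiplying the values of $F$ have total cost at most
$$d^{Cm}\,8^{m'}\sum_l(16\rho^{-p})^l\le2d^{Cm}8^{m'}.\qquad∎$$

### B.4 Proof of Lemma 4

The case $k=0$ is immediate. For $k\ge1$, the form $P$ depends on at most $k$ orthonormal complex coordinates. By the complex case of (10) and (P2), it is a combination of at most $2\cdot4^k$ powers $v^k$ of unit vectors, with weights at most $4^k\sup_{\|y\|=1}|P(y)|$.

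Translating the Gaussian and using the sub-mean value inequality gives the standard Fock space estimate
$$\mathbb E|P(\gamma)|^p=e^{-\|y\|^2}\,\mathbb E\big|P(y+\gamma)e^{-2\bar y\cdot\gamma/p}\big|^p\ge e^{-\|y\|^2}|P(y)|^p.$$
Apply it with $\|y\|^2=k$. Let $M_k$ be the supremum of $\omega_p(u^{d-k}v^k)$ over complex unit vectors $v\perp u$. We obtain
$$\omega_p(u^{d-k}P)\le C^kk^{-kp/2}M_k\,\mathbb E|P(\gamma)|^p.$$
Over $\mathbb R$, the lemma now follows from (2) and the inequality $k^{-k}\le e^TT^{-k}$ with $T=d^{1-p}$.

Over $\mathbb C$, it suffices to show that $M_k\le B(9k/d)^{kp/2}$ for a constant $B=B(p)$. We use downward induction on $k$. Let $L\ge2$ be an integer and put $r=\sqrt{k/d}$. Averaging over roots of unity gives
$$\frac1{Lk}\sum_{\varpi^{Lk}=1}\varpi^{-k}(u+r\varpi v)^d=\sum_{i\equiv k\ (\mathrm{mod}\ Lk)}\binom dir^iu^{d-i}v^i.$$
The left side costs at most $Lk\,e^{kp/2}$. On the right, the coefficient for $i=k$ is at least $(d/k)^{k/2}$. Every other term has $i>Lk$, and so
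$$\binom dir^i(9i/d)^{i/2}\le(9e^2/L)^{i/2}.$$
The induction hypothesis gives
$$(d/k)^{kp/2}M_k\le Lk\,e^{kp/2}+B\sum_{i\ge1}(9e^2/L)^{ip/2}.$$
Choose $L$ so that the series is at most $1/2$. Then choose $B$ so that $Lk\,e^{kp/2}\le\frac B2\,9^{kp/2}$ for all $k\ge1$. This closes the induction. ∎
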